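# EFFICIENT SELECTIONS IN CONCAVE VECTOR MAXIMISATION

Claude

*Autonomous unpublished manuscript*

This paper studies how regularly an efficient outcome of a concave vector maximisation problem on a compact convex set can be chosen as a function of $d$ parameters in an affine constraint. For $d=1$ and finitely many upper semicontinuous criteria with values in $[0,1]$, we construct an efficient selection whose interior Lipschitz bound in the maximum norm is independent of the number of criteria. The same holds for infinitely many criteria if the frontiers are closed in the product topology. For $d=2$, no modulus of continuity is independent of the number of criteria, even for linear programs. We then consider order bounded concave objectives with closed level sets and values in a Dedekind $\sigma$-complete Banach lattice. All such two-parameter problems have norm continuous efficient selections over the interior of the parameter set if and only if the norm is order continuous. The same condition is necessary and sufficient for all their efficient frontiers to be absolute retracts in the norm topology.

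## 1. Introduction

One reason for studying the connectedness of an efficient set is the wish to pass gradually from one efficient outcome to another. For finitely many criteria, Peleg [18] proved that the efficient frontier of a closed convex set is contractible, and Benoist [4, 5] obtained connectedness and contractibility for strictly quasiconcave problems. A recent result on weakly efficient solutions of unbounded problems is due to Hieu [11].

In infinite dimensional spaces, contractibility was studied by Luc [13] and Zheng [19]. The efficient set of a compact convex set is arcwise connected if the cone admits a strictly positive functional, or if the efficient set is closed (see [9, 14, 15]).

Building on Benson and Sun [6], Dong, Gong, Wang and Coladas [7] considered continuous S-strictly quasiconcave maps from a compact convex set into a topological vector lattice. They showed that the efficient solution set is closed, and that it is connected when the cone has interior points. The basic infinite dimensional example of such a lattice is $\ell^\infty$. In that space a gradual change is one that is small *for all criteria at once*, and continuity of the objective means that the criteria are equicontinuous.

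This suggests a question which, to the best of our knowledge, the results above leave open. Without equicontinuity, can efficient outcomes still be varied gradually for all criteria at once? For finitely many criteria, the question asks for estimates that do not depend on their number.

We answer it for concave problems on compact convex sets. Some such assumption is necessary, since strict quasiconcavity is preserved by arbitrarily steep rescalings of the criteria. The answer depends on the number of parameters.

1. With one parameter and upper semicontinuous criteria in $[0,1]$, there is an efficient selection with a universal, essentially optimal, interior Lipschitz bound. Here we assume that the criteria are finite in number or that the frontiers are closed in the product topology (Theorem 3.1).
2. With two parameters, no universal modulus of continuity exists, even for linear programs (Theorem 3.3). In $\ell^\infty$ there is a linear problem whose frontier is closed in the product topology but which has no efficient selection with norm separable range. Its frontier contains a loop that cannot be contracted in norm (Theorem 3.2).
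3. For order bounded objectives with closed level sets, these failures occur in a Dedekind $\sigma$-complete Banach lattice exactly when its norm is not order continuous (Theorem 4.2). In particular, they occur in every infinite dimensional lattice of this kind whose cone has interior points.

## 2. Definitions and Lemmas

Throughout, $A$ is a nonempty compact convex subset of a Hausdorff topological vector space, and $Y$ is a nonzero Banach lattice with positive cone $C$. We also write $C$ for the positive cone of $\mathbb R^I$, and $e$ for the vector with all coordinates equal to $1$. For a set $H$ of vectors, put
$$E(H,C)=\{y\in H:(y+C)\cap H=\{y\}\}.$$
The *efficient frontier* of $f:A\to Y$ is $E(f(A),C)$. Parameters carry the Euclidean norm $|\cdot|$, and vectors of real criteria carry the supremum norm.

**Definition 2.1:** A map $f:A\to Y$ is *admissible* if

(a) $f((1-\lambda)x+\lambda x')\geqslant(1-\lambda)f(x)+\lambda f(x')$ for $x,x'\in A$ and $\lambda\in[0,1]$;

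(b) the level set $M(y)=\{x\in A:f(x)\geqslant y\}$ is closed for each $y\in Y$;

(c) $f(A)$ is order bounded.

After a translation, we may assume that $0\leqslant f\leqslant b$ for some nonzero $b\in C$. For $Y=\ell^\infty(I)$, admissibility means that the criteria $f_i$ are concave, upper semicontinuous and uniformly bounded.

Let $\tau:A\to\mathbb R^d$ be continuous and affine. Put $B=\tau(A)$ and $A_t=\tau^{-1}(t)$. We consider the problems
$$(\mathrm{VOP}_t)\qquad \max\{f(x):x\in A_t\},\qquad t\in B.$$

**Definition 2.2:** An *efficient selection* over $T\subset B$ is a map $y:T\to Y$ such that $y(t)\in E(f(A_t),C)$ for each $t\in T$.

Write $G_t=f(A_t)-C$. Then $E(G_t,C)=E(f(A_t),C)$, and concavity gives
$$(1-\lambda)G_s+\lambda G_t\subset G_{(1-\lambda)s+\lambda t}.\tag{1}$$

**Remark 2.1.** In $\ell^\infty(I)$, the scalarisation used in [7] gives the concave function $\gamma(t)=\sup\{r:re\in G_t\}$. Thus $\gamma(t)e$ is a boundary point of $G_t$ that is locally Lipschitz on $\operatorname{int}B$, for every $d$. In general it is neither efficient nor an outcome. The difficulty studied here comes from the requirement of efficiency.

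**Lemma 2.1.** *Let $f$ be admissible, with $0\leqslant f\leqslant b$.*

(i) *The sets $G_t$ and $f(A)-C$ are convex and norm closed.*

(ii) *For $p\in\operatorname{int}B$ and $\eta>0$, there is a neighbourhood $O$ of $p$ such that*
$$G_s-\eta b\subset G_t\quad\text{for all }s,t\in O.\tag{2}$$

**Proof:** (i) Convexity is clear. Suppose that $y_n\in G_t$ and $\|y_n-y\|\leqslant2^{-n}$. The vectors $w_n=y-\sum_{k\geqslant n}|y_k-y|$ increase, converge to $y$, and satisfy $w_n\leqslant y_n$. The sets $M(w_n)\cap A_t$ are therefore nonempty, compact and decreasing. A common point $x$ satisfies $f(x)\geqslant y$, so $y\in G_t$. The same argument applies to $f(A)-C$.

(ii) Suppose that $B$ contains the closed ball of radius $2r$ about $p$, and let $s\ne t$ lie within $r$ of $p$. Then $t=(1-\theta)s+\theta t'$, where
$$t'=t+r\frac{t-s}{|t-s|}\in B,\qquad \theta=\frac{|t-s|}{r+|t-s|}.$$
Since $0\in G_{t'}$, (1) gives $(1-\theta)f(x)\in G_t$ for $x\in A_s$. Hence $G_s-\theta b\subset G_t$. ∎

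The next lemma is the main step for one parameter.

**Lemma 2.2.** *Give $\mathbb R^I$ the product topology. Let $H_t$, $0\leqslant t\leqslant1$, be nonempty compact convex subsets of $\mathbb R^I$ such that*
$$(1-\lambda)H_s+\lambda H_t\subset H_{(1-\lambda)s+\lambda t}\quad\text{for all }s,t,\lambda\in[0,1].$$
*Then there are points $z(t)\in\operatorname{cl}E(H_t,C)$ such that every coordinate of $z(t)$ is a concave function of $t$.*

**Proof:** By compactness and Zorn's lemma, every point of $H_t$ lies below an efficient point. In particular, $R_t=\operatorname{cl}E(H_t,C)$ is nonempty and compact.

Each concavity inequality defines a closed subset of the compact space $\prod_tR_t$, so it suffices to satisfy finitely many of them. Let $J\subset I$ be finite and nonempty, and let $\pi$ be the projection onto $\mathbb R^J$. Take $t_0<\dots<t_n$ and write $t_k=(1-\lambda_k)t_{k-1}+\lambda_kt_{k+1}$. We need only find $w_k\in\pi(R_{t_k})$ with
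$$w_k\geqslant(1-\lambda_k)w_{k-1}+\lambda_kw_{k+1},\qquad 0<k<n,\tag{3}$$
because the piecewise linear interpolant is then concave in each coordinate.

Put $K_k=\pi(H_{t_k})$. By the first sentence of the proof, $E(K_k,C)\subset\pi(R_{t_k})$. For $L>0$ and $v\in\mathbb R^J$, let $p_k(v)$ minimise
$$w\longmapsto\sum_{j\in J}\exp\big(L(v_j-w_j)\big)$$
over $K_k$. Strict convexity makes the minimiser unique, so $p_k$ is continuous. Strict monotonicity gives $p_k(v)\in E(K_k,C)$. If $v\in K_k$, comparison with $w=v$ yields
$$p_k(v)\geqslant v-L^{-1}(\log|J|)\,e.\tag{4}$$

Fix $w_0\in\pi(R_{t_0})$ and $w_n\in\pi(R_{t_n})$. Brouwer's theorem, applied on $K_1\times\dots\times K_{n-1}$, gives a solution of
$$w_k=p_k\big((1-\lambda_k)w_{k-1}+\lambda_kw_{k+1}\big),\qquad 0<k<n.$$
The argument of $p_k$ belongs to $K_k$, so (4) applies. As $L\to\infty$, a convergent subsequence of these solutions gives points $w_k\in\pi(R_{t_k})$ satisfying (3). ∎

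The norm of $Y$ is *order continuous* if $y_\alpha\downarrow0$ implies $\|y_\alpha\|\to0$. We use the following standard facts (see [1, Chapter 4]).

**Lemma 2.3.** *The norm of a Banach lattice is order continuous if and only if every order bounded disjoint sequence converges to zero in norm. In that case, order bounded increasing sequences converge in norm, order intervals are weakly compact, and every order bounded weakly null sequence of positive vectors is norm null.*

By a *polyhedron* we mean the space of a simplicial complex, possibly infinite, with the weak topology. Each open cover of a polyhedron is refined by the open vertex stars of some subdivision (see [17, §16]).

For nonzero $b\in C$, let $Y_b=\bigcup_{r>0}[-rb,rb]$, with the norm $\|y\|_b=\inf\{r\geqslant0:|y|\leqslant rb\}$. Its inclusion in $Y$ is continuous. The next proof uses successive approximation by partitions of unity, in the manner of Michael [16].

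**Lemma 2.4.** *Let $Y$ have order continuous norm, and let $P$ be a polyhedron. Let $G_p$, $p\in P$, be closed convex sets with $G_p-C=G_p\subset b-C$. Suppose that, for each $p\in P$ and $\eta>0$, condition (2) holds on some neighbourhood of $p$. Put*
$$\Omega=\{(p,y)\in P\times Y_b:y+\varepsilon b\in G_p\text{ for some }\varepsilon>0\}.$$
*If $y_0:P\to Y_b$ is continuous and its graph lies in $\Omega$, then there is a continuous $y:P\to Y$ with $y(p)\geqslant y_0(p)$ and $y(p)\in E(G_p,C)$ for all $p$.*

**Proof:** By (2), $\Omega$ is open. Its section over each $p$ is convex. On $\Omega$ define the finite positive function
$$\rho(p,y)=\sup\{\|z-y\|:z\in G_p,\ z\geqslant y\}.$$

First, we show that $\rho$ is upper semicontinuous. Let $y+\varepsilon b\in G_p$. Suppose that $G_s-\eta b\subset G_p$ and $\|y'-y\|_b\leqslant\eta$. Given $z\in G_s$ with $z\geqslant y'$, put
$$\lambda=\frac{2\eta}{\varepsilon+2\eta},\qquad w=(1-\lambda)(z-\eta b)+\lambda(y+\varepsilon b)\in G_p.$$
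Then
$$w-y=(1-\lambda)(z-y+\eta b)\geqslant(1-\lambda)(z-y')\geqslant0.$$
Hence $\rho(s,y')\leqslant(1+2\eta/\varepsilon)\rho(p,y)$, as required.

Next, suppose that $y_n:P\to Y_b$ is continuous with graph in $\Omega$, and write $\rho_n(p)=\rho(p,y_n(p))$. For each $p$, choose $\varepsilon>0$ and $z\in G_p$ such that
$$y_n(p)+\varepsilon b\in G_p,\qquad z\geqslant y_n(p),\qquad\|z-y_n(p)\|>\tfrac23\rho_n(p).$$
Put $z_p=\frac12(z+y_n(p))+\frac14\varepsilon b$, which belongs to $Y_b$. Then $z_p+\frac14\varepsilon b\in G_p$ and $z_p\geqslant y_n(p)+\frac14\varepsilon b$. For all $s$ in some open neighbourhood $O_p$ of $p$, we therefore have
$$(s,z_p)\in\Omega,\qquad z_p\geqslant y_n(s),\qquad\|z_p-y_n(s)\|>\tfrac13\rho_n(s).\tag{5}$$

Subdivide $P$ so that the open star of each vertex $v$ lies in some $O_{p(v)}$. With $\varphi_v$ denoting the barycentric coordinates, set
$$y_{n+1}(s)=\sum_v\varphi_v(s)z_{p(v)}.$$
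This map is continuous into $Y_b$, its graph lies in $\Omega$, and $y_{n+1}\geqslant y_n$. Let $d(s)$ be the dimension of a simplex of the original complex containing $s$. Some $\varphi_v(s)$ is at least $1/(d(s)+1)$, so (5) gives
$$\rho_n(s)\leqslant3(d(s)+1)\|y_{n+1}(s)-y_n(s)\|.\tag{6}$$

Finally, $y_n(s)$ increases and is bounded above by $b$. It converges in norm to some $y(s)\in G_s$, and (6) shows that $\rho_n(s)\to0$. If $z\in G_s$ and $z\geqslant y(s)$, then $\|z-y_n(s)\|\leqslant\rho_n(s)$ for all $n$. Thus $z=y(s)$, so $y(s)$ is efficient.

Given $p$ and $\eta>0$, choose $n$ with $\rho_n(p)<\eta$. By upper semicontinuity, $\|y-y_n\|\leqslant\rho_n<\eta$ near $p$. Since $y_n$ is continuous and $\eta$ is arbitrary, $y$ is continuous at $p$. ∎

The conclusion of the last lemma is known as strict efficiency (see [3]).

**Lemma 2.5.** *Let $Y$ have order continuous norm, let $f$ be admissible, and let $y\in E(f(A),C)$. If $z_n\in f(A)$, $z_n\geqslant w_n$ and $\|w_n-y\|\to0$, then $\|z_n-y\|\to0$.*

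**Proof:** We have $(y-z_n)^+\leqslant|y-w_n|$, so these vectors tend to zero. The vectors $v_n=(z_n-y)^+$ lie in a weakly compact order interval. If $v$ is a weak cluster point, then $v\geqslant0$, and $y+v\in f(A)-C$ by Lemma 2.1(i). Efficiency gives $v=0$. Hence $v_n$ is weakly null, and Lemma 2.3 shows that it is norm null. ∎

## 3. Selections with One and Two Parameters

We begin with the positive result.

**Theorem 3.1.** *Let $f_i:A\to[0,1]$, $i\in I$, be concave and upper semicontinuous, and let $\tau(A)=[0,1]$.*

(i) *If $I$ is finite, then for every $\varepsilon>0$ there is an efficient selection over $[0,1]$ such that*
$$\|y(t)-y(s)\|\leqslant(1+\varepsilon)\frac{t-s}{\min\{s,1-t\}},\qquad 0<s<t<1.\tag{7}$$

(ii) *If $I$ is arbitrary and each $E(f(A_t),C)$ is closed in the product topology, then there is an efficient selection over $[0,1]$ all of whose coordinates are concave. It satisfies (7) with $\varepsilon=0$.*

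**Proof:** A concave function $\phi:[0,1]\to[0,r]$ satisfies
$$-\frac r{1-t}\leqslant\frac{\phi(t)-\phi(s)}{t-s}\leqslant\frac rs,\qquad0<s<t<1.\tag{8}$$
Put $H_t=\{y\in\mathbb R^I:0\leqslant y\leqslant f(x)\text{ for some }x\in A_t\}$. This set is compact, being the projection of a closed subset of $A_t\times[0,1]^I$. The family satisfies the hypotheses of Lemma 2.2, and $E(H_t,C)=E(f(A_t),C)$. Lemma 2.2 and (8) prove (ii).

For (i), we enlarge the cone as in the theory of proper efficiency [10]. Let $u(y)$ be the mean of the coordinates of $y$, and define the invertible linear map
$$g(y)=y+\tfrac\varepsilon2u(y)e.$$
Apply Lemma 2.2 to the sets $g(H_t)$, and write the resulting points as $z(t)=g(y(t))$ with $y(t)\in H_t$.

Since $z(t)$ is a limit of efficient points, no point of $g(H_t)$ exceeds it strictly in every coordinate. On the other hand, if $y'\geqslant y(t)$ and $y'\neq y(t)$, then $g(y')$ does exceed $z(t)$ strictly in every coordinate. Hence $y(t)\in E(H_t,C)$.

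The functions $z_i(t)$ are concave with values in $[0,1+\varepsilon/2]$. The function $u(y(t))=u(z(t))/(1+\varepsilon/2)$ is concave with values in $[0,1]$. As $y_i(t)=z_i(t)-\frac\varepsilon2u(y(t))$, (7) follows from (8). ∎

This gives a quantitative form of arcwise connectedness.

**Corollary 3.1.** *Let $f_i:A\to[0,1]$, $i\in I$, be concave and upper semicontinuous. Suppose that $I$ is finite or that $F=E(f(A),C)$ is closed in the product topology. For every $\varepsilon>0$, any $y^0,y^1\in F$ are joined by a path in $F$ which is continuous in the product topology and satisfies (7).*

**Proof:** Apply Theorem 3.1 to the compact convex set
$$\{(x,t)\in A\times[0,1]:f(x)\geqslant(1-t)y^0+ty^1\},$$
with parameter $t$. Its frontier at $t$ is $F\cap((1-t)y^0+ty^1+C)$. In particular, $y(0)=y^0$ and $y(1)=y^1$. A cluster point $z$ of $y(t)$ as $t\to0$ satisfies $y^0\leqslant z\leqslant f(x)$ for some $x\in A$, so $z=y^0$. This proves continuity at $0$, and the argument at $1$ is the same. ∎

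**Remark 3.1.** By [7, Theorem 4.1], the closedness assumption in Corollary 3.1 holds if $f$ is continuous and S-strictly quasiconcave as a map into $\mathbb R^I$.

**Example 3.1.** Let $A=[0,1]$ and $\tau(x)=x$.

(a) For $t\leqslant1/2$, take the single criterion $\min\{1,x/t\}$ and let $s\uparrow t$. This shows that the factor $1+\varepsilon$ in (7) cannot be replaced by a constant smaller than $1$.

(b) Every increasing homeomorphism of $[0,1]$ is strictly quasiconcave. Hence strict quasiconcavity gives no bound such as (7).

(c) For the criteria $1-x$ and $\min\{1,nx\}$, $n\geqslant1$, every outcome is efficient, and $f(0)$ is isolated in $\ell^\infty$. Thus norm continuity can fail at an endpoint.

We now construct linear programs with two parameters. The idea comes from martingale crossing estimates: a bounded martingale makes, on average, only $O(\delta^{-2})$ moves of length $\delta$. We impose a budget of this size on the sum of the criteria. Efficiency and continuity will force each of about $\delta^{-2}$ small squares to consume an unbounded amount of it. No probability is needed in the proof.

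Let $B=[-1,2]^2$ and
$$h(t)=\min\{1,\ 1+t_1,\ 2-t_1,\ 1+t_2,\ 2-t_2\}.$$
Thus $h=1$ on $[0,1]^2$ and $h=0$ on $\partial B$.

Fix $n\geqslant1$, put $\delta=2^{-n}$, and divide $[0,1]^2$ into $4^n$ closed squares $q$ of side $\delta$. Let $c(q,0)$ and $c(q,1)$ be the points at distance $\delta/4$ to the left and right of the centre of $q$. We call these points *sites*. Distinct sites are at least $\delta/2$ apart. The closed disc $D_c$ of radius $\delta/8$ about a site $c$ lies in the interior of its square.

Let $\Delta_n$ consist of the vectors $\xi=(\xi_{q,k})$, $1\leqslant k\leqslant2^n$, such that
$$1\geqslant\xi_{q,1}\geqslant\dots\geqslant\xi_{q,2^n}\geqslant0\quad\text{for every }q.$$
Write $\Sigma(\xi)$ for the sum of these $8^n$ coordinates. We use the convention $\xi_{q,0}=1$.

For $c=c(q,j)$, obtain $T_c\xi$ by replacing $\xi_{q,k}$ with $\xi_{q,k-1}$ whenever $k\geqslant1$ and $k\equiv j\pmod2$. All other coordinates are unchanged. Then $T_c$ is an affine map of $\Delta_n$ into itself, and
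$$T_c\xi\geqslant\xi,\qquad T_cT_c\xi=T_c\xi,\qquad\Sigma(T_c\xi)\leqslant\Sigma(\xi)+1.\tag{9}$$
The last inequality holds because the differences $\xi_{q,k-1}-\xi_{q,k}$ have sum at most $1$.

As in the usual description of a Voronoi diagram by tangent planes of a paraboloid, define the affine functions
$$a_c(t)=8\delta^{-2}\big(9+|t-c|^2-|t|^2\big).$$
On $B$ we have $1\leqslant a_c\leqslant136\delta^{-2}$. If $t\in D_c$ and $c'\ne c$, then $|t-c'|\geqslant3\delta/8$, so
$$a_{c'}(t)\geqslant a_c(t)+1.\tag{10}$$
Let
$$Q_n=\{(t,\xi)\in B\times\Delta_n:\ \xi\leqslant h(t)e,\ \ \Sigma(T_c\xi)\leqslant a_c(t)\text{ for every site }c\}.$$
This is a polytope containing $B\times\{0\}$. Consider
$$(\mathrm{LP}_n)\qquad\max\{\xi:(t,\xi)\in Q_n\},\qquad t\in B.$$
By (9), every feasible vector satisfies
$$\Sigma(\xi)\leqslant136\cdot4^n.\tag{11}$$

**Lemma 3.1.** *Let $\xi$ and $\xi'$ be efficient for $(\mathrm{LP}_n)$ at parameters in $D_{c(q,0)}$ and $D_{c(q,1)}$, respectively. If $\|\xi-\xi'\|\leqslant\eta$, then*
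$$\xi_{q,k}\geqslant1-k\eta,\qquad1\leqslant k\leqslant2^n.$$

**Proof:** Suppose that $(t,\zeta)\in Q_n$ and $t\in D_c$. We claim that $(t,T_c\zeta)\in Q_n$. The bound by $h(t)e$ holds because $h(t)=1$. The constraint indexed by $c$ is unchanged. For $c'\ne c$, (9) and (10) give
$$\Sigma(T_{c'}T_c\zeta)\leqslant\Sigma(T_c\zeta)+1\leqslant a_c(t)+1\leqslant a_{c'}(t).$$
This proves the claim. Since $T_c\zeta\geqslant\zeta$, an efficient $\zeta$ must satisfy $T_c\zeta=\zeta$.

Consequently $\xi_{q,k}=\xi_{q,k-1}$ for even $k$, and $\xi'_{q,k}=\xi'_{q,k-1}$ for odd $k$. The difference $\xi_{q,k-1}-\xi_{q,k}$ is therefore zero for even $k$, at most $\eta$ for $k=1$, and at most $2\eta$ for the other odd $k$. Summing these differences proves the lemma. ∎

**Lemma 3.2.** *Let $W_1,\dots,W_r$ be compact subsets of $[0,1]^2$ whose union has area greater than $\alpha>0$. For all large $n$, there are at least $\alpha4^n$ squares $q$ for which some single $W_j$ meets both $D_{c(q,0)}$ and $D_{c(q,1)}$.*

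**Proof:** Let $W_j^n$ be the union of the squares of side $2^{-n}$ that meet $W_j$. These sets decrease to $W_j$, so the area of $W_j^n\setminus W_j$ tends to zero. A square which meets $W_j$, but has a disc disjoint from $W_j$, contributes at least $\pi4^{-n}/64$ to that area. For each $j$, there are thus only $o(4^n)$ such squares.

If the union has area $\alpha'>\alpha$, at least $\alpha'4^n$ squares meet it. Discarding the exceptional squares for $j=1,\dots,r$ proves the assertion. ∎

**Theorem 3.2.** *There are a metrisable compact convex set $A$, an admissible affine map $f:A\to\ell^\infty$ with values in $[0,1]^{\mathbb N}$, and a continuous affine map $\tau$ of $A$ onto $[-1,2]^2$, with the following properties.*

(i) *The frontier $F=E(f(A),C)$ and all the frontiers $E(f(A_t),C)$ are compact in the product topology.*

(ii) *No efficient selection over a subset of $[0,1]^2$ of positive outer measure has norm separable range. In particular, no such selection is norm continuous.*

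(iii) *With the norm topology, $F$ contains a loop which is not null-homotopic in $F$.*

**Proof:** Give
$$A=\{(t,\xi^1,\xi^2,\dots):(t,\xi^n)\in Q_n\text{ for every }n\}$$
the product topology. Let $\tau$ be the projection onto $t$, and put
$$f(t,\xi^1,\xi^2,\dots)=\Big(\frac{1+t_1}3,\frac{2-t_1}3,\frac{1+t_2}3,\frac{2-t_2}3,\xi^1,\xi^2,\dots\Big).$$
This map is admissible and injective. We use it to identify $A$ with $f(A)$.

Comparable outcomes have the same parameter. Hence $E(f(A_t),C)=F\cap A_t$. A point belongs to $F$ exactly when each $\xi^n$ is efficient for $(\mathrm{LP}_n)$ at $t$. The efficient pairs $(t,\xi^n)$ form the efficient set of the polytope $Q_n$ for the linear criteria $(t,-t,\xi^n)$. Such a set is a union of faces (see [2]), and is therefore closed. This proves (i).

For (ii), suppose that $Z\subset F$ is norm separable and that $\tau(Z)\cap[0,1]^2$ has positive outer measure. Cover $Z$ by countably many closed balls of radius $1/8$. For one such ball $H$, the set $\tau(Z\cap H)\cap[0,1]^2$ has outer measure greater than some $\alpha>0$. Fix
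$$(t^0,\zeta^1,\zeta^2,\dots)\in Z\cap H$$
and an integer $K>272/\alpha$.

Cover $Z\cap H$ by countably many closed balls $H_j$ of radius $1/(8K)$. Closed balls of $\ell^\infty$ are closed in the product topology, so the sets
$$W_j=\tau(F\cap H\cap H_j)\cap[0,1]^2$$
are compact. Finitely many of them have a union of area greater than $\alpha$.

Choose $n$ so large that $2^n\geqslant K$ and Lemma 3.2 applies. For each of at least $\alpha4^n$ squares $q$, Lemma 3.1 with $\eta=1/(4K)$ gives a point of $F\cap H$ satisfying $\xi^n_{q,k}\geqslant3/4$ for all $k\leqslant K$. Since $H$ has diameter $1/4$, it follows that $\zeta^n_{q,k}\geqslant1/2$ for all these $q$ and $k$. Thus
$$\Sigma(\zeta^n)\geqslant\tfrac12\alpha K4^n>136\cdot4^n,$$
contrary to (11). No such $Z$ exists, which proves (ii).

For $t\in\partial B$, the set $A_t$ consists of the single point $(t,0,0,\dots)$. These points form a norm continuous loop in $F$. Suppose that it extends to a norm continuous map of a disc into $F$, with image $Z$. Its composition with $\tau$ winds once around every interior point of $B$ on the boundary circle. Hence $\tau(Z)=B$. But $Z$ is norm compact, and so is separable. This contradicts the preceding argument and proves (iii). ∎

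By Theorem 3.1(ii), this same problem has a locally Lipschitz efficient selection over every open line segment in $B$.

**Theorem 3.3.** *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(r)\to0$ as $r\to0$. For some $n$, the program $(\mathrm{LP}_n)$ has no efficient selection over $[0,1]^2$ satisfying*
$$\|\xi(s)-\xi(t)\|\leqslant\omega(|s-t|)\quad\text{for all }s,t.$$
*Moreover, for every $n$, each $L$-Lipschitz efficient selection of $(\mathrm{LP}_n)$ over $[0,1]^2$ satisfies $\max\{1,L\}\geqslant m^{1/9}/66$, where $m=8^n$ is the number of criteria.*

**Proof:** Selections with a common modulus for all $n$ would combine into a norm continuous efficient selection in Theorem 3.2. This proves the first assertion.

For the second, we may assume that $L\geqslant1$. If $8L\delta>1$, the estimate is immediate. Otherwise, at least $(16L\delta)^{-2}$ squares lie in $[0,1/(8L)]^2$. Put $K=\lfloor(2L\delta)^{-1}\rfloor$, so that $(4L\delta)^{-1}\leqslant K\leqslant2^n$.

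For each of these squares, apply Lemma 3.1 at its two sites with $\eta=L\delta/2$. We obtain $\xi_{q,k}(c(q,0))\geqslant3/4$ for $k\leqslant K$. The Lipschitz condition then gives $\xi_{q,k}(0)\geqslant1/2$. By (11),
$$\frac1{2048L^3\delta^3}\leqslant\Sigma(\xi(0))\leqslant\frac{136}{\delta^2}.$$
Hence $L\geqslant\delta^{-1/3}/66=m^{1/9}/66$. ∎

The exponent $1/9$ has not been optimised.

**Remark 3.2.** With three parameters, even approximate efficiency admits no universal modulus. Let $c$ run over the centres of the dyadic cubes of side $\delta$ in $[0,1]^3$. Use one criterion $\xi_c\in[0,1]$ for each $c$, and let $T_c$ replace $\xi_c$ with $1$. For $t\in[-1,2]^3$, impose the constraints
$$\Sigma(T_c\xi)\leqslant\delta^{-2}(13+|t-c|^2-|t|^2).$$
Then $\xi=0$ is feasible, and every feasible vector has $\Sigma(\xi)\leqslant25\delta^{-2}$. As in Lemma 3.1, $T_c$ preserves feasibility at $t=c$.

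Suppose that no feasible vector above $\xi(t)$ improves any criterion by more than $1/2$. Then $\xi_c(c)\geqslant1/2$. If the selection has modulus $\omega$, choose $0<r<1$ with $\omega(r)\leqslant1/4$. We get $\xi_c(0)\geqslant1/4$ whenever $|c|\leqslant r$. The number of these centres has order $\delta^{-3}$, which is impossible for small $\delta$.

## 4. Contractibility and Order Continuity

A nonempty metric space $F$ is an *absolute retract* if every continuous map into $F$ from a closed subset of a metric space extends continuously to the whole space. Such a space is contractible and locally contractible.

**Theorem 4.1.** *Let $Y$ be a Banach lattice with order continuous norm, and let $f:A\to Y$ be admissible.*

(i) *For every $d$ and every continuous affine $\tau:A\to\mathbb R^d$, there is a norm continuous efficient selection over $\operatorname{int}\tau(A)$.*

(ii) *The frontier $F=E(f(A),C)$ is an absolute retract in the norm topology.*

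**Proof:** Assume that $0\leqslant f\leqslant b$ with $b\ne0$. An open subset of $\mathbb R^d$ is a polyhedron. Thus (i) follows from Lemmas 2.1 and 2.4, with $y_0=-b$.

For (ii), put $G=f(A)-C$. Lemma 2.4, applied to a single point, shows that $F\ne\emptyset$. Let $Z_0$ be a nonempty closed subset of a metric space $Z$, and let $\phi:Z_0\to F$ be continuous. We use Dugundji's construction [8].

Choose a locally finite partition of unity $(\psi_v)$ on $Z\setminus Z_0$ such that $\psi_v$ vanishes outside a ball with centre $z_v$ and radius $r_v/2$, where $r_v=\operatorname{dist}(z_v,Z_0)>0$. Choose $a_v\in Z_0$ within $2r_v$ of $z_v$. If $\psi_v(z)>0$, then
$$r_v\leqslant2\operatorname{dist}(z,Z_0),\qquad\operatorname{dist}(z,a_v)\leqslant5\operatorname{dist}(z,Z_0).\tag{12}$$
Let $P$ be the nerve of the sets $\{\psi_v>0\}$, and let $\kappa:Z\setminus Z_0\to P$ be the continuous map with barycentric coordinates $\psi_v$.

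Define $y_0:P\to Y_b$ to be affine on simplices, with
$$y_0(v)=\phi(a_v)-r_vb.$$
Since $G$ is convex, Lemma 2.4 applies with $G_p=G$. It gives a continuous $y:P\to F$ with $y\geqslant y_0$. Extend $\phi$ by $y\circ\kappa$.

If $z_n\notin Z_0$ and $z_n\to a\in Z_0$, then (12) gives $y_0(\kappa(z_n))\to\phi(a)$ in norm. By Lemma 2.5, $y(\kappa(z_n))\to\phi(a)$. The extension is therefore continuous. ∎

Recall that $Y$ is *Dedekind $\sigma$-complete* if every nonempty countable subset that is bounded above has a supremum. Theorems 3.2 and 4.1 lead to the following characterisation.

**Theorem 4.2.** *For a Dedekind $\sigma$-complete Banach lattice $Y$, the following are equivalent.*

(a) *The norm of $Y$ is order continuous.*

(b) *For every $d$, every problem with an admissible objective in $Y$ and $d$ parameters has a norm continuous efficient selection over the interior of its parameter set.*

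(c) *Statement* (b) *holds for $d=2$.*

(d) *The frontier of every admissible map into $Y$ is an absolute retract in the norm topology.*

(e) *In the norm topology, every loop in the frontier of every admissible map into $Y$ is null-homotopic in that frontier.*

**Proof:** By Theorem 4.1, (a) implies (b) and (d). Clearly (b) implies (c), and (d) implies (e). It remains to show that (c) and (e) both fail when (a) fails.

In that case, Lemma 2.3 gives an order bounded disjoint sequence $u_n\geqslant0$ with $\inf_n\|u_n\|>0$. We use the classical embedding of $\ell^\infty$ associated with such a sequence (see [12, Proposition 1.a.7] and its proof). The formula
$$J\xi=\sup_n\xi_nu_n,\qquad\xi\geqslant0,$$
extends to a linear map $J:\ell^\infty\to Y$ which is both a lattice isomorphism and a homeomorphism onto its range.

We check that $\{\xi\in[0,1]^{\mathbb N}:J\xi\geqslant y\}$ is closed in the product topology for each $y\in Y$. Put $u=\sup_nu_n$ and $w_N=u-\sum_{n\leqslant N}u_n$, so that $w_N\downarrow0$. Every member of this set satisfies
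$$y\leqslant\sum_{n\leqslant N}\xi_nu_n+w_N\quad\text{for all }N.$$
These inequalities pass to coordinatewise limits. They imply $y\leqslant J\xi+w_N$ for every $N$, and hence $y\leqslant J\xi$.

It follows that $J\circ f$ is admissible, where $f$ is the map in Theorem 3.2. Its frontiers are the images under $J$ of those of $f$. Parts (ii) and (iii) of Theorem 3.2 now show that (c) and (e) fail. ∎

**Corollary 4.1.** *Let $Y$ be a Dedekind $\sigma$-complete Banach lattice with $\operatorname{int}C\ne\emptyset$. The statements of Theorem 4.2 hold if and only if $Y$ is finite dimensional.*

**Proof:** The norm of a finite dimensional Banach lattice is order continuous. An infinite dimensional Banach lattice contains an infinite disjoint sequence of positive unit vectors. If $\operatorname{int}C\ne\emptyset$, the unit ball is order bounded, and so is this sequence. By Lemma 2.3, the norm is not order continuous. ∎

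**Remark 4.1.** We leave open whether every admissible one-parameter problem in $\ell^\infty$ has a norm continuous efficient selection over the open parameter interval. Theorem 3.1 proves this when its frontiers are closed in the product topology.
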